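\documentclass[11pt, nofootinbib]{revtex4}
\usepackage{hyperref}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem*{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Exact Simulation of Finite-State Lattice Kinetics in Sub-Constant Time per Event, with a Matching On-Line Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kinetic Monte Carlo simulations select their events one by one from a dynamic probability distribution, and the best data structures do this in constant time per event. In this paper, we show that on a lattice an event can cost less than that.

We consider any fixed model with finitely many states per site and translation-invariant moves of finite range, on a $d$-dimensional lattice of $N$ sites. The rates are known in advance and are arbitrary positive integers bounded by a polynomial in $N$. A user advances the time, and reads and writes small windows of the lattice. On a word RAM with $\Theta(\log N)$-bit words and random bits, our data structure serves $C$ such commands, during which $K$ events occur, in expected time $O(N/\log N+C+K/(\log N)^{1/d})$. Its answers have exactly the distribution of the continuous-time process. It keeps $O(N)$ bits, and the constants do not depend on the values of the rates.

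We also prove that, for every $d\geq 2$, there is a model for which every exact on-line simulator with $O(N)$ bits and constant cost per command pays $\Omega((\log N)^{-1/d})$ per event. If only transfers of $w$-bit memory blocks are counted, with $\log N\le w\le\sqrt N$, the corresponding cost is $\Theta(w^{-1/d})$. The results are asymptotic, and we make no claim about practical speed.
\end{abstract}

\maketitle

\section{Introduction}

\paragraph*{The problem}
We have a large lattice whose sites take finitely many values, and a table of local moves, each with a rate. Every move that is currently possible occurs after an exponential waiting time with that rate; we call such an occurrence an \emph{event}. We want to know what the lattice looks like at later times, with exactly the right probabilities. The standard method \cite{BKL,Gillespie} repeatedly samples one event with probability proportional to its rate and updates the rates around it. In this paper, we ask how little an event can cost if we are free to organize the simulation differently.

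\paragraph*{An illustrative example}
Our starting point is the work of D'Ambrosio, Bodlaender and Barkema \cite{DBB}, who motivate dynamic sampling with sub-monolayer epitaxial growth. Atoms land on a square lattice and hop between its sites. The rate of a hop is determined by the occupation of ten nearby sites, so all rates can be tabulated beforehand, and they may differ by many orders of magnitude. The question in \cite{DBB} is what such prior knowledge of the rates is worth. They obtain constant time per sample and update under several conditions on the rates, and their experiments show the performance degrading when the structure outgrows the cache.

Constant time has also been reached, under various assumptions, by other dynamic samplers \cite{HMM,MVN,Slepoy,EBUS} and by binning the event times \cite{Sanft,LiHu}. None of these can be improved by more than a constant factor as long as the events are produced one at a time. A study of growing islands, however, needs pictures of the surface, and has no use for a list of all the hops.

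Several methods do treat many events at once. For well-mixed systems, Berenbrink et al.~\cite{Berenbrink} and Petrack and Doty \cite{Petrack} obtain exact simulations in sub-constant time per interaction. They use the fact that a configuration is just a vector of counts, which is false on a lattice. Multispin coding \cite{Newman} packs many attempted moves into one word, but it pays for the rejected attempts, and these can outnumber the events by any factor. Absorbing Markov chains \cite{Novotny} and first-passage methods \cite{Opplestrup} jump over all the events that occur until the system leaves a set of states, or until a particle leaves a protective domain. Their gain depends on the presence of traps or of isolated particles. To our knowledge, no exact method has been shown to take $o(1)$ time per event for all lattice models of the above kind.

For a single deterministic particle, namely the head of a Turing machine, speed-ups by table lookup or by blocking are classical, and the exponent $1/d$ appears there for a $d$-dimensional tape \cite{HPV,Loui,Demaine}. In our example the activity takes place everywhere at once, at random real times, and on widely separated time scales.

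\paragraph*{Our main contributions}
First, we give an exact simulator that takes $O((\log N)^{-1/d})$ amortized expected time per event, for every fixed finite-state, finite-range model with polynomially bounded integer rates (Theorem~\ref{thm:main}). In the example this gains a factor $\sqrt{\log N}$ over every method that samples the events individually. The simulator runs on an ordinary word RAM, without real arithmetic, and keeps only $O(N)$ bits. It is on-line: between two advances of the time, a small window can be read or overwritten in constant amortized expected time.

Second, we prove that for $d\geq 2$ this cost per event is optimal, in the worst case over models, among on-line simulators with that memory and that cost per command (Theorem~\ref{thm:lower}). The exponent $1/d$ remains optimal with $N(\log N)^{O(1)}$ bits and cost $(\log N)^{o(1)}$ per command. Both results extend to larger memory blocks when only block transfers are counted (Corollaries~\ref{cor:transfer} and~\ref{cor:tight}).

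We borrow the first-passage principle from \cite{Novotny,Opplestrup}, the distinction between the interior and the boundary of a subdomain from \cite{Lubachevsky}, the shifted grid from \cite{Hochbaum}, and the calendar queue from \cite{Brown}. The work lies in making every step both exact and constant-time for all rates. In particular, we have to interrupt a first passage at an arbitrary moment, and to schedule first-passage times that are far from exponential. The lower bound follows the richness method \cite{MNSW}, with parallel queries as in \cite{PT}.

\paragraph*{Organization of this paper.}
Section~\ref{sec:assumptions} fixes the problem and the cost models. Section~\ref{sec:structures} develops the building blocks, and Section~\ref{sec:twolevel} combines them into the simulator. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusions} discusses what remains open.

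\section{Problem Statement and Assumptions}
\label{sec:assumptions}

The lattice is $\{0,\dots,n-1\}^d$, with $N=n^d$ sites. Distances are in the maximum norm, and logarithms are binary. A \emph{model} consists of a finite alphabet $\Sigma$, a range $R\geq1$, and $q$ \emph{types} of move. A type is a pair of patterns in $\Sigma^{\{-R,\dots,R\}^d}$. The \emph{move} $(v,a)$, for a site $v$ and a type $a$, is \emph{enabled} if the cube of radius $R$ around $v$ lies in the lattice and shows the first pattern of $a$. Performing the move replaces that pattern by the second one. Each enabled move $(v,a)$ is performed at rate $r_a$, and every performed move is an \emph{event}. Other crystal lattices are covered by taking a unit cell as one site.

We regard $d,|\Sigma|,R,q$ and an exponent $c$ as constants, and take $N$ sufficiently large in terms of them. The rates are part of the input. They are integers with
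\begin{equation}
1\le r_1\le r_2\le\dots\le r_q\le U,
\end{equation}
where $U$ is a power of two and $N\le U\le N^c$. Nothing is assumed about how many moves of each type are enabled.

Memory consists of words of $w$ bits, with $\log N\le w\le\sqrt N$. A \emph{window} is a box of sites with all sides at most $\lfloor w^{1/d}\rfloor$, so that its contents fit in $O(1)$ words. Initially all sites hold the same symbol.

\begin{prob}
How efficiently can we support the following commands?
\begin{itemize}
\item \textsc{Write}: replace the contents of a window;
\item \textsc{Read}: return the contents of a window;
\item \textsc{Advance}$(t)$: let the process run for time $t$, a multiple of $1/U$ with $t\le U$.
\end{itemize}
\end{prob}

The user may choose each command as a function of the earlier answers, but sees nothing else of the simulator. A simulator is \emph{exact} if, for every user, the answers have the joint distribution prescribed by the continuous-time process. We write $C$ for the expected number of commands and $K$ for the expected number of events of that process.

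We use two measures of cost. In the \emph{RAM model}, $w=\Theta(\log N)$, and we count the usual word operations, including multiplication, division and drawing a random word. In the \emph{transfer model}, also called the cell-probe model, a word stands for a memory block, and we count only the words read or written. Computation, random bits and scratch space within a command are then free. In both models, the \emph{memory} of a simulator is what it keeps between commands. A lower bound in the transfer model is also a lower bound in the RAM model.

\section{Data Structures}
\label{sec:structures}

In this section, we cut space into cells and time into slots. We then describe the \emph{plan}, which summarizes the near future of one cell, and the \emph{calendar}, which finds the next plan that needs attention.

\subsection{Cells and slots}
\label{sec:cells}

Let $L=\lfloor(\varepsilon\log N)^{1/d}\rfloor$ in the RAM model, for a small constant $\varepsilon\in(0,1)$ fixed below, and $L=\lfloor w^{1/d}\rfloor$ in the transfer model. In both cases $L=\Theta(w^{1/d})$, and $L\geq 2R$ for large $N$. We cover the lattice with a grid of cubic \emph{cells} of side $L$, shifted by a uniformly random vector in $\{0,\dots,L-1\}^d$. Sites outside the lattice hold an extra symbol that occurs in no pattern. There are $O(N/w)$ cells, and in particular at most $N$.

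The \emph{view} of a cell consists of the symbols within distance $R$ of it. The move $(v,a)$ belongs to the cell containing $v$, and the view of that cell determines whether it is enabled. The move is \emph{outer} if $v$ is within distance $2R$ of a site outside its cell, and \emph{inner} otherwise. An inner move changes no view but that of its own cell. An outer move can also change the views of the at most $3^d-1$ neighboring cells, and no others. For a fixed site $v$,
\begin{equation}
\label{eq:outer}
\Pr[\text{the moves at $v$ are outer}]\le 4dR/L .
\end{equation}

We use the standard construction of the process from Poisson clocks. Every move $(v,a)$ of every cell has an independent Poisson process of \emph{ticks} with rate $r_a$, and at a tick the move is performed if it is enabled. Time is divided into \emph{slots} of length $\delta=U^{-10}$. Commands are given at slot boundaries, and one \textsc{Advance} covers at most $U^{11}$ slots. The slots involve no approximation, as we will resolve coinciding ticks exactly.

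The expected number of ticks of one cell in one slot is $\mu=\delta L^d\sum_a r_a$, so $\delta\le\mu\le U^{-7}$. The \emph{signal} of a cell in a slot is \emph{empty} if the cell has no tick, the move $(v,a)$ if this move has the only tick, and $*$ if there are two or more ticks. The signals $(v,a)$ and $*$ have probabilities
\begin{equation}
\theta_a=r_a\delta e^{-\mu}\qquad\text{and}\qquad\theta_0=e^{-\mu}\sum_{k\geq2}\mu^k/k!,
\end{equation}
respectively. Since $\mu^2/4\le\theta_0\le\mu^2/2$, we have
\begin{equation}
\label{eq:theta}
U^{-20}/4\le\theta_0\le U^{-14}\le\theta_1\le\dots\le\theta_q\le\mu/L^d .
\end{equation}

A cell on its own follows a Markov chain $Y_0,Y_1,\dots$, with one step per slot. A state consists of the view at the start of the slot, a counter in $\{0,\dots,L-1\}$, and the signal of the slot. The state is \emph{critical} if
\begin{itemize}
\item the signal is $*$, or
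\item the signal is an enabled outer move, or
\item the signal is an enabled move and the counter equals $L-1$.
\end{itemize}
Critical states are absorbing. In any other state, if the signal is an enabled move, we apply it to the view and increase the counter; in all cases we then draw a fresh signal. Let $A$ be the transition matrix, which is the same for all cells. The chain is \emph{started from a view} by taking counter zero and a fresh signal.

Let $b$ be the least power of two with $b\geq N^{1/100}$, and let $H=b^J$ be the least power of $b$ with $H\geq U^{22}$. Note that $J=O(1)$. The \emph{delay} $D$ is the first index at which the chain is critical, or $H$ if that is smaller. The chain has at most $(|\Sigma|+1)^{(L+2R)^d}L(qL^d+2)$ states. In the RAM model we fix $\varepsilon$ so small that this number is at most $b$.

\subsection{Plans}
\label{sec:plans}

We want to draw $D$ without running the chain. Later, if the cell is disturbed at an index $u\le D$, we want to find $Y_u$. There are too many values of $u$ to tabulate, but $u$ has only $O(1)$ digits in base $b$, and we can treat one digit at a time.

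We need three families of distributions. In the last two, $0\le k<J$, and only cases with a nonzero denominator are included.
\begin{itemize}
\item \textsc{End}. Given a starting view, the distribution of $(Y_0,Y_H)$.
\item \textsc{Exit}. Given a non-critical $Y_0=y$ and a critical $Y_{b^{k+1}}=y'$, the distribution of the last $i<b$ for which $Y_{ib^k}$ is non-critical, together with that state $z$:
\begin{equation}
\Pr[i,z]=\frac{A^{ib^k}(y,z)\,A^{b^k}(z,y')}{A^{b^{k+1}}(y,y')}.
\end{equation}
\item \textsc{Bridge}. Given $0<j<i\le b$, $Y_0=y$ and $Y_{ib^k}=y'$, the distribution of $Y_{jb^k}$:
\begin{equation}
\Pr[z]=\frac{A^{jb^k}(y,z)\,A^{(i-j)b^k}(z,y')}{A^{ib^k}(y,y')}.
\end{equation}
\end{itemize}
These probabilities need not be rational, and the denominators can be extremely small. We sample from them by inversion with a guide table, revealing random bits only as needed; see \cite{Devroye} for both techniques.

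\begin{lemma}
\label{lem:tables}
In the RAM model, after preprocessing in $O(\sqrt N)$ time and space, each of these distributions can be sampled exactly in $O(1)$ expected time.
\end{lemma}
\begin{proof}
There are $O(b^4)$ distributions, each with at most $b^2$ outcomes. We first show that the cumulative probabilities of one of them can be computed to within $2^{-p}$ in time $b^3(p+\log N)^{O(1)}$.

We use floating-point numbers with mantissas of $p'$ bits. The entries of $A$ are obtained with relative error $O(2^{-p'})$ from their power series, and the powers $A^u$, $u\le H$, by repeated squaring. All entries are non-negative. Hence zero entries are computed exactly, and, as long as it is small, the relative error of a matrix product is to first order at most the sum of those of its factors plus $O(b2^{-p'})$. The entries of $A^u$ therefore have relative error $O(Hb2^{-p'})$. A nonzero entry is at least $\theta_0^H$, so its exponent has $O(\log N)$ bits. The remaining operations are products, quotients and sums of non-negative numbers. Thus $p'=p+O(\log N)$ suffices.

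To sample, we locate a uniform real number among the cumulative probabilities. With its first $p$ bits and the above approximations, the outcome is certain except with probability $O(b^22^{-p})$. For $p_0=6\log b$ we tabulate, for each of the $b^6$ possible prefixes, the outcome or the fact that it is undecided. All tables together take $O(b^{10})=O(\sqrt N)$ time and space. In the undecided case we double $p$ and recompute, until the outcome is certain. The expected cost of this is at most
\begin{equation}
\sum_{i\geq0}O\big(b^22^{-2^ip_0}\big)\cdot b^3\,(2^{i+1}p_0+\log N)^{O(1)}=\frac{(\log N)^{O(1)}}{b}=O(1).
\end{equation}
\end{proof}

A \emph{plan} consists of the delay $D$ and a few \emph{checkpoints} $(u,Y_u)$. To draw it, we first sample $(Y_0,Y_H)$ from \textsc{End} and record $(0,Y_0)$. If $Y_0$ is critical, then $D=0$. If $Y_H$ is not critical, then $D=H$, and we record $(H,Y_H)$.

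Otherwise we maintain an interval $[u,u+b^{k+1}]$, with a known non-critical state at its left end and the state $Y_H$ at its right end. Initially this is $[0,H]$. For $k=J-1,\dots,0$ we sample $(i,z)$ from \textsc{Exit}, record $(u+ib^k,z)$, and pass to the interval $[u+ib^k,u+(i+1)b^k]$. The last interval has length one. Its right end is $D$, and we record $(D,Y_H)$.

To \emph{reveal} a plan at an index $u\le D$ is to draw $Y_u$ from its conditional distribution given the plan.

\begin{thm}[Plans]
\label{thm:plans}
In both cost models, after the preprocessing of Lemma~\ref{lem:tables} in the RAM model:
\begin{itemize}
\item[(a)] given a view, a plan of $O(1)$ words can be drawn in $O(1)$ expected cost;
\item[(b)] a plan can be revealed at any given index $u\le D$ in $O(1)$ expected cost.
\end{itemize}
\end{thm}
\begin{proof}
A draw from one of the three families takes $O(1)$ expected time by Lemma~\ref{lem:tables}. In the transfer model it is free, and needs no table. A state occupies $O(1)$ words in both models.
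\begin{itemize}
\item[(a)] The procedure makes at most $J+1$ draws and records at most $J+2$ checkpoints. Because critical states are absorbing, each outcome of \textsc{Exit} is equivalent to prescribing the chain at the two ends of the new interval. By the Markov property, the next draw therefore has the correct conditional distribution.
\item[(b)] For the same reason, conditioning on the plan is the same as conditioning on the values of the chain at the checkpoints. If $u$ is not a checkpoint, only the two checkpoints that enclose it matter. Their distance has the form $ib^k$ with $i\le b$ and $k<J$. Divide this segment into $i$ parts of length $b^k$. At most two successive draws from \textsc{Bridge} give the states at both ends of the part containing $u$. This part has length $b\cdot b^{k-1}$, so we can repeat the step. After at most $2J$ draws we have $Y_u$.
\end{itemize}
\end{proof}

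\subsection{The distribution of delays}

Keeping the plans in a heap would cost $\Theta(\log N)$ per plan, which is more than a plan saves. We will use the fact that the delays fall into $q+1$ time scales, and are well spread out on each of them.

Let $\lambda=(\log N)^2$. For $0\le a\le q$, let $W_a$ be the least power of two with $W_a\geq L\lambda/\theta_a$. Let $P$ be the least power of two with $P\geq4qL^{d+1}\lambda$. By \eqref{eq:theta},
\begin{equation}
\label{eq:W}
H\geq W_0\geq W_1\geq\dots\geq W_q\geq\frac{P}{8q\mu}\geq4NP,\qquad P\le w^{O(1)}.
\end{equation}
The \emph{class} of an integer $u\geq0$ is the largest $a\geq1$ with $u\le W_a$, or $0$ if there is none.

\begin{lemma}
\label{lem:smooth}
For every starting view and every class $a$:
\begin{itemize}
\item[(a)] $\Pr[D=u]\le P/W_a$ for every $u$ of class $a$;
\item[(b)] $E[D\cdot\mathbf 1\{D\text{ has class }a\}]\le W_a$.
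\end{itemize}
\end{lemma}
\begin{proof}
Let $D'$ be the first critical index, so that $D=\min(D',H)$. Call a signal a \emph{success} if it is $*$ or an enabled move. In the view $x$, a success has probability
\begin{equation}
\theta(x)=\theta_0+\sum_{(v,a')\text{ enabled in }x}\theta_{a'} .
\end{equation}
Condition on the sequence of successes up to index $D'$, but not on their positions. This fixes the views $x_1,\dots,x_k$ in which they occur, with $k\le L$. Then $D'+1$ is a sum of $k$ independent geometric variables with parameters $\theta(x_1),\dots,\theta(x_k)$. We use two consequences of this.

First, every value of $D'$ has probability at most $\min_j\theta(x_j)$. Second, if all $\theta(x_j)\geq\theta$, then $D'\geq L\lambda/\theta$ requires one of the summands to exceed $\lambda/\theta$. For large $N$ this gives
\begin{equation}
\label{eq:tail}
\Pr[D'\geq L\lambda/\theta]\le2Le^{-\lambda}\le\theta_0 .
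\end{equation}
\begin{itemize}
\item[(a)] If $u=H$, then \eqref{eq:tail} with $\theta=\theta_0$ bounds the probability by $\theta_0$. Let $u<H$. If every $x_j$ has an enabled move of a type larger than $a$, then $a<q$ and $u>W_{a+1}$, and \eqref{eq:tail} with $\theta=\theta_{a+1}$ again gives the bound $\theta_0$. Otherwise some $x_j$ has $\theta(x_j)\le\theta_0+qL^d\theta_a$. In all cases the probability is at most
\begin{equation}
2qL^d\theta_a\le4qL^{d+1}\lambda/W_a\le P/W_a .
\end{equation}
\item[(b)] For $a\geq1$ this holds by the definition of the class. For $a=0$ we have $E[D]\le L/\theta_0\le W_0$.
\end{itemize}
\end{proof}

\subsection{Calendars}
\label{sec:calendar}

The simulator has a \emph{clock}, the number of the first slot that has not yet been executed. A plan drawn when the clock is $s$ has the \emph{deadline} $s+D$. Every plan will be removed before the clock passes its deadline, and at most $N$ plans exist at any time. All relevant slot numbers are thus within $H$ of the clock, and we can store them modulo $4H$.

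We keep one calendar for each class $a$, holding the plans whose delay has that class. It is a variant of the calendar queue of Brown \cite{Brown}. If it holds $\nu\geq1$ plans, it has a \emph{capacity} $\hat\nu$, a power of two with $\hat\nu/4\le\nu\le\hat\nu$, which is doubled or halved as in a dynamic array. The slots are divided into \emph{days} of length $W_a/\hat\nu$, and each day into $P$ \emph{hours}. By \eqref{eq:W}, an hour is a whole number of slots.

The plans with their deadline in one hour form a sorted, doubly linked list. The non-empty hours of a day are the leaves of a trie of degree $w$, in which each node stores a bit mask of its non-empty children. This trie has constant height, since $P\le w^{O(1)}$. The non-empty nodes of all tries are kept in a dictionary with linear space and constant amortized expected time per operation \cite{Dietzfelbinger}.

The \emph{next stop} of a non-empty calendar is its earliest deadline in the day containing the clock. If there is no such deadline, it is the first slot of the next day.

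\begin{thm}[Calendars]
\label{thm:calendar}
Let $F$ be the expected number of plans drawn, each with fresh randomness from a view that may depend on the entire past. Then:
\begin{itemize}
\item[(a)] all insertions and removals cost $O(F)$ in expectation, and the calendars use $O(1)$ words per stored plan;
\item[(b)] a next stop is found in $O(1)$ expected cost, and the expected number of times that the clock reaches the start of a day of a non-empty calendar is $O(F)$.
\end{itemize}
\end{thm}
\begin{proof}
There are $O(1)$ calendars, so it suffices to consider the one of class $a$.
\begin{itemize}
\item[(a)] A removal, given a pointer to the plan, takes $O(1)$ dictionary operations. An insertion in addition scans the list of one hour. Condition on everything before the new plan is drawn. By Lemma~\ref{lem:smooth}(a), it enters the hour of a given stored plan with probability at most
\begin{equation}
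\frac{W_a}{\hat\nu P}\cdot\frac{P}{W_a}=\frac1{\hat\nu}.
\end{equation}
The expected length of the scan is therefore at most $\nu/\hat\nu\le1$.

When the capacity changes by a factor two, each new hour lies inside one old day. We traverse each non-empty old day in sorted order and append its plans to their new lists, which are then sorted. This costs $O(\hat\nu)$, which is $O(1)$ amortized per insertion or removal. For the space, note that each plan accounts for $O(1)$ trie nodes.
\item[(b)] The next stop is found by one descent in a trie. Suppose that the clock moves by $T$ slots between two consecutive changes of the calendar, which holds $\nu\geq1$ plans. It then reaches at most $1+T\hat\nu/W_a\le1+4T\nu/W_a$ starts of days. The sum of $T\nu$ over all such periods is the total time that plans spend in this calendar, which is at most the sum of their delays. By Lemma~\ref{lem:smooth}(b), its expectation is at most $FW_a$.
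\end{itemize}
\end{proof}

\section{The Two-Level Method}
\label{sec:twolevel}

At the lower level of the simulator, each cell holds one plan and the slot at which that plan started. At the upper level, the calendars hold the deadlines. The current configuration is not stored anywhere. A part of it is drawn when it is needed, by revealing a plan at the index that corresponds to the clock. A plan that has been revealed is always removed, so no plan is revealed twice.

\subsection{The commands}

Initially we draw the shift of the grid and one plan for each cell.

For \textsc{Read} and \textsc{Write}, we reveal the plans of the $O(1)$ cells whose views meet the window, and keep only the views. We extract the answer from these views, or write the new contents into them. Each of these cells then draws a new plan from its view.

For \textsc{Advance}, let $s^*$ be the value that the clock has to reach. We repeatedly set the clock to the minimum of $s^*$ and the next stops of the non-empty calendars. If it equals $s^*$, the command is complete. If it equals a deadline $s<s^*$, say of the cell $Z$, we reveal the plans of $Z$ and of its neighbors and \emph{process} the slot $s$ in one of two ways.
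\begin{itemize}
\item \emph{Locally}, if the signal of $Z$ is not $*$, the signals of its neighbors are empty, and no unrevealed plan has deadline $s$. If the signal of $Z$ is an enabled move, we apply it to all the revealed views.
\item \emph{Globally}, in every other case. We reveal all the remaining plans. For each cell with signal $*$, we draw a number of ticks from the Poisson distribution with mean $\mu$, conditioned to be at least two. We assign these ticks independently to the moves of the cell, in proportion to their rates. We then put all ticks of all cells in uniformly random order, and execute them one by one on the views.
\end{itemize}
In both cases we set the clock to $s+1$, and each revealed cell draws a new plan.

In the RAM model, applying a move to a view is a table lookup. To copy between a view and a window, we cut the packed window into $O(1)$ pieces of at most $\log b$ bits, and use tables indexed by a piece, a view and their relative position. These tables have size $b^2(\log N)^{O(1)}=O(\sqrt N)$. The conditioned Poisson variable is drawn by inversion with increasing precision, in $(\log N)^{O(1)}$ expected time. Apart from these Poisson variables and the calendars, the expected cost of a \textsc{Read}, a \textsc{Write} or a processed slot is thus proportional to the number of plans that it draws.

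\subsection{Exactness}

\begin{lemma}
\label{lem:exact}
For every value of the shift, the simulator can be coupled with the Poisson construction of the process so that every revealed view is the true view at that time.
\end{lemma}
\begin{proof}
Consider an \emph{explicit} simulator. For each new plan, it draws independent signals for the indices $0,\dots,H$, runs the chain on them, and computes the delay and the checkpoints. To reveal a plan, it looks up $Y_u$. Until that moment, only the delay and the checkpoints of that plan have been used. Given everything used so far, the value looked up therefore has the conditional distribution in Theorem~\ref{thm:plans}(b). Since the plan is then discarded, the explicit and the actual simulator can be coupled to behave identically.

In the explicit simulator, define the signal of a cell in slot $s$ as the one held for that slot by the plan in force when the slot is processed or skipped. Whether a plan has deadline $s'$ is decided by its signals up to $s'$, and a view at the start of a slot depends only on earlier signals. Consequently, which plans are in force in slot $s$ is determined by the signals of earlier slots, the additional draws made in those slots, and the user. The signals that these plans hold for slot $s$ are independent of all this. They are thus independent of each other and of the past, with the distribution given in Section~\ref{sec:cells}.

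Given the signals of a slot, the numbers of ticks, their moves and their order in the Poisson construction are distributed exactly as in global processing. For the slots that are not processed globally, we draw the order separately. This defines a run of the true process.

We show by induction on $s$ that the chain of every cell holds the true view at the start of slot $s$. A \textsc{Write} updates all the views that it affects. For the step from $s$ to $s+1$ there are three cases.

If $s$ is not a deadline, no cell is critical. Each cell has at most one tick, for a move that is disabled or inner. No such tick affects the view of another cell, so the order is irrelevant and each chain makes the correct transition.

If $s$ is processed locally, the same applies to all unrevealed cells. The neighbors of $Z$ have no ticks, and the move of $Z$ changes only revealed views, to which we apply it.

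If $s$ is processed globally, we execute the true ticks in their true order.
\end{proof}

\subsection{The cost per event}

\begin{lemma}
\label{lem:count}
The expected number of plans drawn is $O(N/w+C+K/L)$.
\end{lemma}
\begin{proof}
We use the coupling of Lemma~\ref{lem:exact}. Initialization draws $O(N/w)$ plans, and a \textsc{Read} or \textsc{Write} draws $O(1)$. A processed slot draws $O(1)$ plans if it is processed locally, and at most $N$ otherwise. Every processed slot is of at least one of the following four kinds.

\emph{Some signal is $*$.} One \textsc{Advance} covers at most $U^{11}$ slots, in at most $U$ cells. By \eqref{eq:theta}, the expected total number of signals $*$ is at most $CU^{-2}$.

\emph{Some plan expires with delay $H$.} This happens to a cell at most once in $H$ slots. The expected number of such slots is at most $CU^{12}/H\le CU^{-2}$.

\emph{A cell is critical with a move as its signal, and no other cell has a tick.} Call such a slot \emph{lone}. Unless it is also of the second kind, it is processed locally. It contains an event that is outer, or is the $L$-th event of its plan. At most a fraction $1/L$ of all events are of the latter sort. By Lemma~\ref{lem:exact}, the joint distribution of the commands and the events is the same for every shift, so they are independent of the shift. By \eqref{eq:outer}, the expected number of outer events is at most $4dRK/L$. Hence the expected number of lone slots is at most $(4dR+1)K/L$.

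\emph{A cell is critical with a move as its signal, and another cell has a tick.} Given the past, whether a cell is critical depends only on its own signal. Independently of it, some other cell has a tick with probability at most $N\mu\le U^{-6}$. The expected number of these slots is therefore at most $2U^{-6}$ times that of the lone slots.

Adding up, the processed slots draw
\begin{equation}
O(K/L)+N\cdot O\big(CU^{-2}+U^{-6}K/L\big)=O(C+K/L)
\end{equation}
plans in expectation.
\end{proof}

\begin{thm}[Two-level method]
\label{thm:main}
Fix a model, a dimension $d\geq1$ and an exponent $c$. Under the assumptions of Section~\ref{sec:assumptions}, in the RAM model:
\begin{itemize}
\item[(a)] the simulator is exact;
\item[(b)] its expected total time, including preprocessing, is
\begin{equation}
O\left(\frac N{\log N}+C+\frac{K}{(\log N)^{1/d}}\right);
\end{equation}
\item[(c)] it keeps $O(N)$ bits between commands.
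\end{itemize}
The constants do not depend on the values of the rates or on the user.
\end{thm}
\begin{proof}
\begin{itemize}
\item[(a)] This follows from Lemma~\ref{lem:exact}.
\item[(b)] Preprocessing takes $O(\sqrt N)$ time. Each iteration of the loop in \textsc{Advance} ends the command, processes a slot, or moves the clock forward to the start of a day of a non-empty calendar. By Theorems~\ref{thm:plans} and~\ref{thm:calendar}, the expected time is $O(C+F)$, where $F$ is the expected number of plans. The signals $*$ add only $CU^{-2}(\log N)^{O(1)}$. Lemma~\ref{lem:count} bounds $F$, and $L=\Theta((\log N)^{1/d})$.
\item[(c)] There are $O(N/\log N)$ cells, each with $O(1)$ words, and the tables have $O(\sqrt N)$ words.
\end{itemize}
\end{proof}

With $L=\lfloor w^{1/d}\rfloor$, and with free computation in place of the tables, the same proof gives the following. The free computation is applied to only $O(1)$ words at a time.

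\begin{corollary}
\label{cor:transfer}
In the transfer model, for every $\log N\le w\le\sqrt N$, there is an exact simulator with $O(N)$ bits of memory and expected cost $O(N/w+C+K/w^{1/d})$.
\end{corollary}

\section{A Matching Lower Bound}
\label{sec:lower}

We now show that the last term of these bounds cannot be improved for $d\geq2$. We say that a simulator has \emph{cost $\alpha$ per command and $\beta$ per event} if, for every user, its expected cost is at most $I+\alpha C+\beta K$. Here $I$ may depend on $N$ in any way. We first build a model in which a few commands trigger many unrelated memory accesses, and then show that no layout of the data makes these accesses cheap.

\subsection{A model that fetches bits}

A \emph{region} is a translate of $\{0,\dots,h+1\}^d$ whose faces are marked in the symbols of its sites. Each site of $\{1,\dots,h\}^d$ holds a \emph{data bit}. A \emph{request} is a list of $m$ such sites. It is written in binary along the first axis, from the origin, in a fixed format of length $O(m\log h)$. The format includes room for $m$ answers and a special symbol, the \emph{head}.

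\begin{lemma}
\label{lem:machine}
For each $d\geq2$ there is a model, with all rates equal to $1$ and independent of $m$ and $h$, with the following property. No move is enabled without a head. If a request is written in a region and $m\log^2h=o(h)$, then $O(mh)$ events follow. After them, the $m$ requested bits and a mark ``done'' stand in the request, the head has disappeared, and the rest of the lattice is unchanged.
\end{lemma}
\begin{proof}
We describe a deterministic Turing machine with one head on a $d$-dimensional tape, with a constant number of tracks. Its steps are moves of range one. Let $e_1,\dots,e_d$ be the unit vectors. The machine treats each requested site $(x_1,\dots,x_d)$ in turn.

It first converts each $x_j$ into a distance, by Horner's rule, using a marker at $xe_1$. To double $x$, the head walks from the marker with steps $e_2-e_1$ until it meets a face, at $xe_2$. From there it walks with steps $2e_1-e_2$ until it meets a face, at $2xe_1$. Fetching and adding the next binary digit takes $O(x+m\log h)$ steps. Since $x$ doubles in every round, the total is $O(h+m\log^2h)=O(h)$. For $j\neq1$, one more diagonal walk leads from $x_je_1$ to $x_je_j$.

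For $B\subseteq\{1,\dots,d\}$, let $p_B=\sum_{j\in B}x_je_j$. The head visits these points in order of increasing $|B|$. It marks $p_B$, and for each $j\notin B$ it draws the half-line from $p_B$ in direction $e_j$ up to the face of the region, on a track of its own. The points with $|B|\le1$ are already known. If $j,k\in B$ are distinct, then $p_B$ is the intersection of the half-line from $p_{B\setminus\{j\}}$ in direction $e_j$ with the half-line from $p_{B\setminus\{k\}}$ in direction $e_k$. The head can therefore find it by following the lines already drawn. There are $O(1)$ lines, each of length $O(h)$.

The last point is the requested site. The head remembers its data bit, erases the lines and marks in reverse order, and writes the bit into the request. After the last site it writes ``done'' and disappears.
\end{proof}

\subsection{The cost of a request}

\begin{thm}[Lower bound]
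\label{thm:lower}
Let $d\geq2$ and $\log N\le w\le\sqrt N$. Consider an exact simulator for the model of Lemma~\ref{lem:machine}, in the transfer model, with a memory of $\sigma N$ bits. It may in addition keep a cache of $N/32$ bits, to which access is free. Suppose that it has cost $\alpha$ per command and $\beta$ per event, where $\alpha\geq1$, $\sigma\geq2$, and both $\alpha$ and $\log\sigma$ are at most $w^{1/(10d)}$. Then
\begin{equation}
\beta=\Omega\left(\frac1{(\alpha w)^{1/d}\,\log(\alpha\sigma)}\right).
\end{equation}
\end{thm}
\begin{proof}
For a large constant $\gamma$, fixed at the end, put
\begin{equation}
\tau=\lceil14\alpha\rceil,\qquad h=\lceil(16\tau w)^{1/d}\rceil,\qquad V=h^d,\qquad m=\lceil\gamma\alpha\log(\alpha\sigma)\rceil .
\end{equation}
Then $m=O(w^{1/(5d)})$. So a request fits in one window, and $m\log^2h=o(h)$. Since $h\to\infty$ and $h=o(n)$, we can place $g$ disjoint regions in the interior of the lattice, with $N/2\le gV\le N$.

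\emph{The user.} The user first writes the regions, with a uniformly random string $X$ of $gV$ data bits. It then makes a long sequence of \emph{queries}. For a query it chooses a region and $m$ data sites in it, all uniformly and independently, and writes the request. It then repeats \textsc{Advance}$(U)$ and a \textsc{Read} of the request, until it sees ``done''.

Let $\kappa=O(mh)$ bound the number of events of a query. Since $\kappa\le U/2$, each repetition succeeds with probability at least $1/2$, by Markov's inequality. A query therefore takes at most five commands in expectation. As the simulator is exact, the bits returned are correct with probability one.

We will show that $\beta\kappa>\alpha$, which is the claimed bound. Suppose instead that $\beta\kappa\le\alpha$. In a sufficiently long sequence, the term $I$ and the initial writes contribute less than $\alpha$ per query. So there is a position in the sequence at which the query has expected cost at most $7\alpha$. With probability at least $1/2$, that query is completed within $\tau$ transfers.

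\emph{A protocol.} Stop just before this query, and consider $g$ alternative continuations. In the $i$-th one, the query goes to region $i$, with a uniformly random request $Q_i$. The $Q_i$ are independent; put $Q=(Q_1,\dots,Q_g)$. Let $\Xi$ consist of the earlier queries and the random bits of the simulator, including those for each continuation. Then $X$, $Q$ and $\Xi$ are independent, and the present memory and cache are a function of $X$ and $\Xi$.

Alice knows $Q$ and $\Xi$, and Bob knows $X$ and $\Xi$. Bob first sends the cache. Alice then runs the $g$ continuations side by side, playing both the user and the simulator. She keeps a separate record of the writes of each continuation. In each of $\tau$ rounds, she sends the \emph{set} of at most $g$ addresses that the continuations access next, and Bob returns the contents of these words. Finally she sends $g$ flags that tell which continuations have finished. The expected number of finished continuations is at least $g/2$. Let $\Pi$ be the transcript.

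Bob sends at most
\begin{equation}
\label{eq:bob}
N/32+\tau gw\le gV/16+gV/16=gV/8
\end{equation}
bits. The memory has $S=\lfloor\sigma N/w\rfloor\geq g$ words, and $S/g\le2\sigma V/w=O(\alpha\sigma)$. There are at most $(eS/g)^g$ sets of at most $g$ addresses. Alice therefore sends at most
\begin{equation}
\label{eq:alice}
\tau\lceil g\log(eS/g)\rceil+g\le\gamma_0\,g\,\alpha\log(\alpha\sigma)
\end{equation}
bits, where $\gamma_0$ depends only on $d$.

\emph{Counting information.} Call a data site \emph{fixed} if its bit is determined by $\Pi$ and $\Xi$. Each fixed site lowers the conditional entropy of $X$ from $gV$ by at least one bit. Also, given $Q$ and $\Xi$, the transcript is determined by Bob's messages. By independence and \eqref{eq:bob},
\begin{equation}
E[\text{number of fixed sites}]\le I(X;\Pi\mid\Xi)\le I(X;\Pi\mid Q,\Xi)\le gV/8 .
\end{equation}
Thus, in expectation, at most $g/4$ regions have more than $V/2$ fixed sites. Call a region \emph{good} if it has at most $V/2$ fixed sites and its continuation has finished. This is determined by $\Pi$ and $\Xi$, and the expected number of good regions is at least $g/4$.

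Given $\Pi$ and $\Xi$, the possible pairs $(Q,X)$ form a product set, as in every communication protocol. If continuation $i$ has finished, Alice obtains its $m$ answers from $Q$, $\Pi$ and $\Xi$ alone. For almost every $\Xi$, they are correct for every pair in the product set. Hence every site that occurs in a possible value of $Q_i$ is fixed. In a good region, $Q_i$ therefore has at most $(V/2)^m$ possible values, against $V^m$ initially. By subadditivity of entropy,
\begin{equation}
I(Q;\Pi\mid\Xi)\geq mg/4 .
\end{equation}
On the other hand, $I(Q;\Pi\mid\Xi)\le I(Q;\Pi\mid X,\Xi)$, which is at most the number of bits that Alice sends. For $\gamma>4\gamma_0$ this contradicts \eqref{eq:alice}.
\end{proof}

Together with Theorem~\ref{thm:main} and Corollary~\ref{cor:transfer}, this gives the following.

\begin{corollary}
\label{cor:tight}
Let $d\geq2$. Consider exact on-line simulators with $O(N)$ bits of memory and $O(1)$ cost per command, under the assumptions of Section~\ref{sec:assumptions}. In the worst case over models, the optimal cost per event is $\Theta((\log N)^{-1/d})$ in the RAM model and $\Theta(w^{-1/d})$ in the transfer model. With $N(\log N)^{O(1)}$ bits and $(\log N)^{o(1)}$ time per command, the time per event in the RAM model is still at least $(\log N)^{-1/d-o(1)}$.
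\end{corollary}

\section{Conclusions}
\label{sec:conclusions}

In this work, we have shown that knowing the rates of a lattice model in advance is worth more than a constant-time sampler. For finite-state models with moves of finite range and polynomially bounded integer rates, the process can be simulated exactly in $O((\log N)^{-1/d})$ amortized expected time per event, in memory proportional to that of the packed lattice. For $d\geq2$, no on-line simulator with that memory and constant cost per command does better on all such models.

The results have three limits. First, the gain in the RAM model is asymptotic. With our constants the cells are large only for lattices far beyond realistic sizes, and we have not performed experiments. Second, the simulator returns configurations at requested times. It does not list the events, which would itself take constant time for each. Third, the lower bound needs a user who interacts with the simulation. It says nothing about one long uninterrupted run, or about a particular physical model.

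The model in our lower bound has only one active site at a time. In \cite{DBB} it is assumed that the rates of a large set of possible events follow a fixed distribution at all times, which suggests activity spread over the whole lattice. It would be interesting to know the optimal cost per event under that assumption, and how it depends on the distribution.

\end{document}
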